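# On the Rank Condition for Global Convergence of Subspace Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The power method finds the principal subspace from every initial matrix that has a full-rank projection onto it. In 2004, Hua and Chen conjectured that this rank condition is also enough for the NIC algorithm. We show that the condition singles out the power method within a large class. Consider a memoryless algorithm that combines $W, CW,\dots,C^dW$ with matrix coefficients depending continuously on finitely many matrices $W^HC^jW$. Suppose that, in every dimension, it captures two or more principal directions locally uniformly under the rank condition. Then each step must be a multiplication by a scalar polynomial of $C$, followed by a change of basis. For the NIC algorithm we prove more, for every leakage factor between zero and one and every positive definite $C$ with distinct eigenvalues. Every full-rank start leads to an orthonormal limit. Under the rank condition, the limit can span any invariant subspace of the right dimension that contains the first eigenvector, and no other. The conjecture is therefore false. For real data, almost every spectrum, and subspaces of dimension and codimension at least two, no nonzero analytic function of the orthonormal start can replace the determinant in the rank condition.**

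## I. Introduction

Many methods of array processing, compression and learning begin with the principal subspace of a covariance matrix. Given a Hermitian $n\times n$ matrix $C$, one seeks an $n\times p$ matrix $W$ whose range is the span $S$ of the first $p$ eigenvectors. If the $p$th eigenvalue exceeds the next, the power method succeeds from every initial matrix with a full-rank projection onto $S$, and its error is bounded in terms of the initial angle [5]. We call this hypothesis on the start the *rank condition*. It also suffices for the batch PAST algorithm [3], [4] and for Oja's differential equation [6], [7].

Hua and Chen [1] conjectured that it suffices for the "novel information criterion" (NIC) algorithm [2] with any fixed leakage factor between zero and one. They proved that the iterates stay bounded and of full rank, and that they become orthonormal if their range tends to $S$.

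Other work leaves the conjecture undecided. The analyses in [2] and [8] concern the limiting differential equation. After the substitution $W\mapsto C^{1/2}W$, NIC is the scaled gradient descent of [9]. For that method, convergence to a weakened notion of optimality is proved in [10], and convergence with one column in [11]. Gradient ascent on the Grassmann manifold is analyzed in [12] for starts within a fixed distance of $S$. Saddle-avoidance theorems such as [13] discard a null set of starts without identifying it.

In this paper, we first ask which algorithms can converge under the rank condition at all. Among continuous memoryless algorithms with locally uniform convergence, only polynomial power methods can, however many extra columns are carried (Theorem 1). This excludes NIC, the discrete Oja subspace rule and Grassmann gradient ascent. We then find all limits of NIC under the rank condition when the eigenvalues are distinct (Theorem 2). Finally, for real data, $2\le p\le n-2$ and almost every spectrum, we show that no analytic function can take the place of the determinant (Theorem 3).

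These are statements about guarantees for a given start. We do not claim that a random start fails with positive probability. Rigidity and topological obstructions for algorithms go back to the work of McMullen [14] and Smale [15] on root finding, although the arguments here are different.

## II. Power-Based Algorithms and the Rank Condition

The data are over $\mathbb F=\mathbb R$ or $\mathbb C$, and $p\ge2$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C$, and let $U=[u_1\ \cdots\ u_n]$ hold orthonormal eigenvectors. We write $X=U^HW$ and denote its rows by $x_i$. The matrices $M_j=W^HC^jW$ are called the moments, and a plus sign marks the next iterate. The NIC algorithm is

$$W^+=\beta W+\alpha CWM_1^{-1},\qquad 0<\alpha<1,\quad \beta=1-\alpha. \tag{1}$$

*Conjecture [1]:* Let $C$ be positive definite with $\lambda_p>\lambda_{p+1}$. If the first $p$ rows of $X(0)$ are independent, then the iterates $W(k)$ of (1) tend to an orthonormal basis of $S$.

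To pose the question generally, fix an open interval $J$ and a set $\mathcal G$ of positive definite $p\times p$ matrices. A pair $(C,W)$ of any dimension $n\ge p$ is *admissible* if the spectrum of $C$ lies in $J$ and $M_0\in\mathcal G$. A *power-based algorithm* is a rule

$$W^+=\sum_{j=0}^{d}C^jW\,B_j(M_0,\dots,M_s) \tag{2}$$

that keeps pairs admissible. The $p\times p$ matrices $B_j$ are continuous functions of the admissible moments. In terms of rows, (2) reads

$$x_i^+=x_i\,\Phi(\lambda_i),\qquad \Phi(\lambda)=\sum_{j=0}^d\lambda^jB_j. \tag{3}$$

We call (2) a *polynomial power method* if, at every admissible pair,

$$\Phi(\lambda)=\varphi(\lambda)B \tag{4}$$

for a scalar polynomial $\varphi$ and a nonsingular matrix $B$. Both may depend on the moments. In that case $W^+=\varphi(C)WB$.

Here are three algorithms of the form (2).

1. NIC, with $J=(0,\infty)$ and all positive definite matrices in $\mathcal G$. Here $\Phi(\lambda)=\beta I+\alpha\lambda M_1^{-1}$.
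2. Oja's subspace rule $W^+=W+\eta(CW-WM_1)$. Take $J=(a,b)$ with $0<a<b<\infty$, and $\mathcal G=\{M_0:\|M_0-I\|\le1/2\}$. Admissibility is preserved for small $\eta>0$, because $M_0^+-I=(I-\eta M_1)(M_0-I)(I-\eta M_1)+O(\eta^2)$.
3. Grassmann gradient ascent, in which $W^+$ is the orthonormal polar factor of $W+\eta(CW-WM_1)$. Here $\mathcal G=\{I\}$ and $\eta>0$ is arbitrary.

Each violates (4) when $n=p$, $W=I$ and $C$ is not a multiple of $I$.

We allow an algorithm to carry more columns than it needs. Fix $r$ with $2\le r\le p$. Let $U_r=[u_1\ \cdots\ u_r]$, $X_1=U_r^HW$, and

$$e(W)=\|(I-WM_0^{-1}W^H)U_r\|.$$

This is the sine of the largest angle that a wanted direction makes with the range of $W$. The rank condition is $\operatorname{rank}X_1=r$, or equivalently $e(W)<1$.

The algorithm is *globally convergent for $r$ directions* if the following holds for every admissible $C$ with $\lambda_r>\lambda_{r+1}$. The error $e(W(k))$ tends to zero uniformly on each compact set of admissible starts that satisfy the rank condition.

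The usual error bounds in terms of the initial angle imply this property. It holds, for example, under (4) when $\varphi$ is fixed, positive and strictly increasing on $J$ [5].

## III. Rigidity of the Rank Condition

We need two lemmas. The first shows that a step violating (4) can pull two equal rows apart. The second will show that such a gain of rank forces a loss of rank at another start.

*Lemma 1:* Suppose that (4) fails at an admissible pair, and let $J_0$ be any open interval. Then there are $\mu_1,\dots,\mu_r\in J_0$ and independent unit rows $z_1,\dots,z_{r-1}$ such that

$$z_1\Phi(\mu_1),\ \dots,\ z_{r-1}\Phi(\mu_{r-1}),\ z_1\Phi(\mu_r) \tag{5}$$

are independent.

*Proof:* Let $\mathcal L$ be the span of the $B_j$. It is also the span of the matrices $\Phi(\mu)$ with $\mu\in J_0$. Since $W^+$ has rank $p$, the row spaces of the members of $\mathcal L$ together span $\mathbb F^p$.

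We claim that $z\mathcal L$ has dimension at least two for some row $z$. Suppose not. If all members of $\mathcal L$ had rank at most one, two of them would have different one-dimensional row spaces. A generic $z$ would then have two independent images. Hence some $B\in\mathcal L$ has rank at least two.

For $B'\in\mathcal L$, write $zB'=c(z)\,zB$ whenever $zB\ne0$. If $zB$ and $z'B$ are independent, linearity gives $c(z)=c(z+z')=c(z')$. If they are parallel, we compare both with a third row. So $c$ is constant and $B'=cB$. Thus $B$ spans $\mathcal L$. Its rows span $\mathbb F^p$, so (4) holds, which is a contradiction.

The claim provides $z_1,\mu_1,\mu_r$ with $z_1\Phi(\mu_1)$ and $z_1\Phi(\mu_r)$ independent. We choose the other rows one at a time. While fewer than $r$ images have been chosen, some $\Phi(\mu_i)$ with $\mu_i\in J_0$ has a row outside their span. A generic $z_i$ is then independent of the earlier rows, and its image is independent of the earlier images. ■

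*Lemma 2:* Let $\nu=\dim_{\mathbb R}\mathbb F$ and $m=\nu(p-r+1)$. Let $Y(z)\in\mathbb F^{r\times p}$ be continuous on the $m$-sphere, with its first $r-1$ rows even in $z$ and its last row odd. Then $\operatorname{rank}Y(z)<r$ for some $z$.

*Proof:* For $r=p$, this is the Borsuk–Ulam theorem applied to $\det Y$. In general, we use the standard calculation with Stiefel–Whitney classes [16, §4].

If the rank were always $r$, the row spaces would form a subbundle of the trivial bundle $\mathbb F^p$ over $\mathbb{RP}^m$. As a real bundle, it is the sum of a trivial bundle and $\nu$ copies of the tautological line bundle. The latter has total class $1+w$, where $w^m\ne0$. The orthogonal complement therefore has total class

$$(1+w)^{-\nu}=1+w^\nu+w^{2\nu}+\dots+w^m \pmod 2.$$

But its real rank is $\nu(p-r)<m$, so its class of degree $m$ must vanish. ■

*Theorem 1:* Let $2\le r\le p$. A power-based algorithm that is globally convergent for $r$ directions is a polynomial power method.

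More precisely, suppose that (4) fails at an admissible pair of dimension $n_0$. Then there are an admissible $C$ of dimension $n_0+r$ with $\lambda_r>\lambda_{r+1}$, and a compact set $\mathcal K$ of admissible starts satisfying the rank condition, such that

$$\max_{W(0)\in\mathcal K}e(W(k))=1\quad\text{for infinitely many }k. \tag{6}$$

*Proof:* Let $(C_0,W_0)$ be the pair. Apply Lemma 1 with an interval $J_0\subset J$ lying above the spectrum of $C_0$, and put

$$C=\operatorname{diag}(\mu_1,\dots,\mu_r)\oplus C_0 .$$

The first $r$ coordinate vectors span the wanted subspace, so we may take $X_1$ to be the first $r$ rows of $W$.

Let $\Sigma$ be the unit sphere of the real vector space $\mathbb Rz_1\oplus\{z_1,\dots,z_{r-1}\}^\perp$, where the complement is taken in $\mathbb F^p$. Its dimension is the number $m$ of Lemma 2. For $z\in\Sigma$, form $Y_z$ by placing the rows $\varepsilon z_1,\dots,\varepsilon z_{r-1},\varepsilon z$ above $W_0$. Define

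$$W_z=Y_z(Y_z^HY_z)^{-1/2}(W_0^HW_0)^{1/2}.$$

This start has the same $M_0$ as $W_0$, so it is admissible. It satisfies the rank condition unless $z=\pm z_1$.

As $\varepsilon\to0$, the moments of $(C,W_z)$ tend to those of $(C_0,W_0)$. By (3) and continuity, the first $r$ rows of $\varepsilon^{-1}W_{z_1}^+$ tend to the rows (5). The same holds for $-z_1$, with the last sign changed. Fix $\varepsilon>0$ so that $W^+_{\pm z_1}$ satisfy the rank condition. Then $W_z^+$ satisfies it on two small closed caps around $\pm z_1$.

Let $\mathcal K$ consist of the matrices $W_z^+$ for $z$ in these caps, and the matrices $W_z$ for $z$ outside their interiors. This is a compact set of admissible starts satisfying the rank condition.

Replacing $z$ by $-z$ negates row $r$ of $W_z$ and leaves the moments unchanged. By (3), it has the same effect on every iterate. Lemma 2 thus gives, for each $k\ge1$, some $z$ for which the $k$th iterate of $W_z$ has error one. That matrix is the $k$th or the $(k-1)$th iterate of a member of $\mathcal K$. This proves (6). ■

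The three algorithms of Section II therefore satisfy (6) for some $C$ of dimension $p+r$.

A mild stability property turns (6) into the failure of a single start. Suppose there is $\delta>0$ such that an orbit which reaches $e<\delta$ never returns to $e=1$. The open sets $\{W(0):e(W(k))<\delta\}$ cannot cover $\mathcal K$, since a finite subcover would contradict (6). So some start in $\mathcal K$ has $e(W(k))\ge\delta$ for all $k$.

The differential equations used to analyze adaptive rules obey the same law.

*Corollary 1:* Suppose that $\dot W=\sum_jC^jWB_j(M_0,\dots,M_s)$, with continuous $B_j$, has unique admissible solutions for all $t\ge0$ that depend continuously on the start. If it is globally convergent for some $r$ with $2\le r\le p$, then every $B_j$ with $j\ge1$ is a multiple of $I$. The equation thus has Oja's form $\dot W=\varphi(C)W+WB_0$.

*Proof:* Otherwise, at some admissible pair, $D=\Phi(\mu_r)-\Phi(\mu_1)$ is not a multiple of $I$ for suitable $\mu_1,\mu_r\in J_0$. Choose unit rows such that $z_1,\dots,z_{r-1},z_1D$ are independent. Choose the other $\mu_i\in J_0$ arbitrarily, and construct $W_z$ as before.

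At $z=z_1$, rows $r$ and $1$ are equal, and their difference has derivative $\varepsilon z_1D+o(\varepsilon)$. For small $\varepsilon$, the rank condition therefore holds at a small time $t_0>0$. The rest of the proof of Theorem 1 applies to the time-$t_0$ map. ■

## IV. Limits of the NIC Algorithm

From here on, $r=p<n$ and $C$ is positive definite. We use two elementary properties of (1). It commutes with right multiplication by unitary matrices. Also, if the columns of $X$ have disjoint supports, then $M_1$ is diagonal. Each entry of $X$ is then multiplied by a positive number, and the supports never change.

The next lemma establishes asymptotic orthonormality with no assumption on the limiting subspace. Define

$$V(W)=\frac{\det M_1}{\det M_0},\qquad \omega(W)=\max_i\max(d_i,1/d_i)-1,$$

where the $d_i$ are the singular values of $W$. The contraction of $\omega$ used below is due to Hua and Chen [1].

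*Lemma 3:* From every full-rank start, $V(W(k))$ is nondecreasing, $M_0(k)\to I$, and $W(k+1)-W(k)\to0$. Every limit point of $W(k)$ spans an invariant subspace of $C$.

*Proof:* Let $G=CWM_1^{-1}$. Since $W^HG=I$, the matrix $\Delta=G-WM_0^{-1}$ is orthogonal to $W$. It vanishes exactly when the range of $W$ is invariant. With $T=\beta I+\alpha M_0^{-1}$, we have $W^+=WT+\alpha\Delta$, and hence

$$M_0^+=TM_0T+\alpha^2\Delta^H\Delta,\qquad G^HW^+=T+\alpha\Delta^H\Delta. \tag{7}$$

Put $\kappa=\det(I+\alpha\Delta T^{-1}\Delta^H)$. The inequalities $C\succeq GM_1G^H$ and $TM_0T\succeq\alpha T$ give, respectively,

$$\det M_1^+\ge\kappa^2(\det T)^2\det M_1,\qquad \det M_0^+\le\kappa(\det T)^2\det M_0 .$$

Thus $V(W^+)\ge\kappa V(W)$. Since $\kappa\ge1$ and $V\le\lambda_1^p$, we get $\kappa\to1$. By (7), $M_0\succeq4\alpha\beta I$ after the first step, so $T$ is bounded. It follows that $\Delta\to0$.

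Let $\gamma=\max(\alpha,\beta)<1$. For $d>0$, both $\beta d+\alpha/d$ and $\alpha d+\beta/d$ are at most $1+\gamma(\max(d,1/d)-1)$, and their product is at least one. Hence $\omega(WT)\le\gamma\omega(W)$. By (7), adding $\alpha\Delta$ decreases no singular value, so

$$\omega(W^+)\le\gamma\,\omega(W)+\alpha\|\Delta\|.$$

Therefore $M_0\to I$. The remaining assertions follow from $\Delta\to0$ and $T\to I$. ■

Now let the eigenvalues be distinct. Each $p$-dimensional invariant subspace is then $S_{\mathcal I}=\operatorname{span}\{u_j:j\in\mathcal I\}$ for a set $\mathcal I$ of $p$ indices. List the rows in $\mathcal I$ last. Up to a unitary right factor, a matrix with range near $S_{\mathcal I}$ has the unique form

$$X=\begin{bmatrix}Z\\ I\end{bmatrix}(I+Z^HZ)^{-1/2}(I+E),\qquad E=E^H\succ-I. \tag{8}$$

Orthonormal matrices have $E=0$. In these coordinates, (1) is a real-analytic map $f$ that fixes the origin. Its derivative there is

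$$Z_{ij}\mapsto\rho_{ij}Z_{ij},\qquad E\mapsto(1-2\alpha)E,\qquad \rho_{ij}=\beta+\alpha\frac{\lambda_i}{\lambda_j}, \tag{9}$$

where $i\notin\mathcal I$ and $j\in\mathcal I$.

*Theorem 2:* Let $2\le p<n$ and $0<\alpha<1$, and let $C$ have distinct positive eigenvalues.

(i) From every full-rank start, the NIC iterates converge to an orthonormal basis of some $S_{\mathcal I}$.

(ii) A set $\mathcal I$ arises from some start satisfying the rank condition if and only if $1\in\mathcal I$.

*Proof:* (i) There are finitely many $S_{\mathcal I}$, so Lemma 3 shows that the range tends to one of them. No multiplier in (9) has modulus one. Split $(Z,E)$ into its expanding and contracting parts. If the first exceeded the second in norm at a late step, it would continue to do so and would grow, contrary to convergence. So the contracting part dominates, and both decay geometrically. Since $W^+-W=O(\|Z\|+\|E\|)$, the sequence $W(k)$ converges.

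(ii) The rank condition gives $x_1(0)\ne0$. This row is multiplied by the positive definite matrix $\beta I+\alpha\lambda_1M_1^{-1}$, so it stays nonzero. If $1\notin\mathcal I$, that matrix eventually exceeds $I$. Then $x_1(k)$ cannot tend to zero, which is a contradiction.

Conversely, let $1\in\mathcal I$ and $\mathcal I'=\{1,\dots,p\}\setminus\mathcal I$. We may assume that $\mathcal I'$ is not empty. We construct a real $X(0)$ whose rows outside $\mathcal I\cup\mathcal I'$ are zero. Let $Y$ be the square matrix of its rows in $\mathcal I$. We impose

$$Y^+(Y^+)^T\text{ is diagonal},\qquad x_i^+=\varepsilon x_1^+\quad(i\in\mathcal I'). \tag{10}$$

*Step 1) A solution for $\varepsilon=0$.* Take $x_i=0$ for $i\in\mathcal I'$. Then $Y^+=\beta Y+\alpha Y^{-T}$. With $Q=YY^T$,

$$Y^+(Y^+)^T=\beta^2Q+2\alpha\beta I+\alpha^2Q^{-1}. \tag{11}$$

Let $v=p^{-1/2}(1,\dots,1)^T$, and take $Y_0=Q_0^{1/2}$, where

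$$Q_0=\frac\alpha\beta\Big(2I-\frac32vv^T\Big),\qquad Q_0^{-1}=\frac\beta\alpha\Big(\frac12I+\frac32vv^T\Big).$$

Then (11) equals $\frac92\alpha\beta I$.

*Step 2) Solutions for small $\varepsilon$.* The derivative of (11) at $Q_0$ is $H\mapsto\beta^2H-\alpha^2Q_0^{-1}HQ_0^{-1}$. Relative to $\mathbb Rv\oplus v^\perp$, it multiplies the diagonal blocks by $-3\beta^2$ and $\frac34\beta^2$, and the mixed block by zero. Its range is thus the set of symmetric matrices that have $v$ as an eigenvector.

Since $v$ has no zero entry, every symmetric matrix differs from one of these by a diagonal matrix. So the off-diagonal entries of $Y^+(Y^+)^T$ have a surjective derivative in $Y$.

At the solution of Step 1, the second group of equations in (10) has derivative zero in $Y$ and an invertible derivative in the rows $x_i$, $i\in\mathcal I'$. The implicit function theorem gives solutions of (10) for small $\varepsilon$, tending to that of Step 1 as $\varepsilon\to0$.

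*Step 3) The rank condition.* Let $\Lambda=\operatorname{diag}(\lambda_j:j\in\mathcal I)$. At $\varepsilon=0$, put

$$R(\lambda)=Y_0\Phi(\lambda)Y_0^{-1}=\beta I+\alpha\lambda\Lambda^{-1}Q_0^{-1}=\frac\beta2\Lambda^{-1}(2\Lambda+\lambda I+3\lambda vv^T).$$

By (3) and (10), $\varepsilon^{-1}x_iY^{-1}$ tends to the first row $\xi_i$ of

$$R(\lambda_1)R(\lambda_i)^{-1}=\frac{\lambda_1}{\lambda_i}I+\beta\Big(1-\frac{\lambda_1}{\lambda_i}\Big)R(\lambda_i)^{-1}.$$

The Sherman–Morrison formula gives

$$\xi_{ij}=\frac{c_i\lambda_j}{\lambda_i+2\lambda_j}\qquad(j\ne1),\qquad c_i\ne0 .$$

For $i\in\mathcal I'$ and $j\in\mathcal I$ with $j>p$, these entries form a square Cauchy matrix with scaled rows and columns. It is nonsingular. The other rows of $X_1Y^{-1}$ are the coordinate vectors with indices $j\in\mathcal I$, $j\le p$. Hence $X_1(0)$ is nonsingular for small $\varepsilon\ne0$.

*Step 4) The limit.* By (10), an orthogonal right factor makes $Y^+$ diagonal. The first column of $X(1)$ is then supported on $\{1\}\cup\mathcal I'$. The other columns are supported on the single indices in $\mathcal I\setminus\{1\}$. These supports persist, so the limiting range contains $u_j$ for every $j\in\mathcal I\setminus\{1\}$. It also contains $u_1$, by the necessity proved above. It is therefore $S_{\mathcal I}$. ■

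When $n\ge2p-1$, the NIC algorithm can thus lose $p-1$ of the $p$ principal directions.

*Example:* For any $0<\alpha<1$, take

$$C=\frac\beta\alpha\operatorname{diag}(8,2,1),\qquad W(0)=\frac{C^{-1/2}}{\sqrt{207}}\begin{bmatrix}18&6\\2\sqrt{46}&\sqrt{46}\\8\sqrt5&-5\sqrt5\end{bmatrix}.$$

The first two rows are independent, and $M_1=\operatorname{diag}(4,1)$. One step multiplies the three rows by $\beta\operatorname{diag}(3,9)$, $\beta\operatorname{diag}(3/2,3)$ and $\beta\operatorname{diag}(5/4,2)$. They become proportional to $(1,1)$, $(1,1)$ and $(1,-1)$. Hence the range of $W(k)$ contains the minor eigenvector $u_3$ for all $k\ge1$.

Theorem 1 indicates how the algorithm can be repaired. Let only the projection of $W$ onto the range of $G=CWM_1^{-1}$ leak through:

$$W^+=\beta\,G(G^HG)^{-1}+\alpha G. \tag{12}$$

This is a power method normalized without square roots, in the spirit of [18].

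The conjecture holds for (12). Under its hypotheses, the range tends to $S$ geometrically. So the largest angle $\theta_k$ between consecutive ranges tends to zero geometrically. We have $M_0^{-1}\preceq G^HG\preceq M_0^{-1}/\cos^2\theta_k$, which with the scalar estimate in Lemma 3 gives

$$\omega(W^+)\le\gamma\,\omega(G)\le\gamma\Big(\frac{1+\omega(W)}{\cos\theta_k}-1\Big).$$

Thus $\omega$ decays geometrically. Since $\|\Delta\|\le\|G\|\sin\theta_k$, so does $W^+-W$.

## V. Absence of Any Analytic Condition

One might instead keep (1), use only orthonormal starts, and strengthen the rank condition. For instance, one could require every minor of $X(0)$ to be nonzero. We now rule out all conditions of this kind.

In this section the data are real and the eigenvalues are distinct. A start *fails* if its limiting range is not $S$. We assume that

$$(1-2\alpha)^l\prod_{i\le n-p<j}\rho_{ij}^{\,m_{ij}}\ne1 \tag{13}$$

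for all integers $m_{ij}$ and $l\ge0$ that are not all zero, with $0^0=1$.

For each $\alpha$, this holds for almost every spectrum. Indeed, the linear forms $\beta\lambda_j+\alpha\lambda_i$ and $\lambda_j$ are pairwise nonproportional, so the product is a nonconstant rational function unless every $m_{ij}$ is zero. In that case (13) follows from $|1-2\alpha|<1$.

*Theorem 3:* Let $2\le p\le n-2$ and $0<\alpha<1$. Let the real symmetric matrix $C$ have distinct positive eigenvalues satisfying (13). If a real-analytic function $g$ on the orthonormal $n\times p$ matrices vanishes at every failing start, then $g$ is identically zero.

*Proof:* Put $V_*=\lambda_1\cdots\lambda_{p-1}\lambda_{p+1}$. The number $V(W)$ is the product of the eigenvalues of $C$ compressed to the range of $W$. If $\det X_1=0$, that range contains a nonzero vector orthogonal to $S$, and the minimax principle gives $V\le V_*$. By Lemma 3 and Theorem 2, a start therefore succeeds exactly when $V(W(k))>V_*$ for some $k$.

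Two facts follow. The successful starts form an open set. Also, on any compact set of successful starts, there is a single $k$ at which $\det X_1(k)$ is nowhere zero.

We work in the coordinates (8) at the minor subspace, $\mathcal I=\{n-p+1,\dots,n\}$, where every $\rho_{ij}>1$. Let $A$ multiply the entry $(i,j)$ by $\rho_{ij}$, and let $|\cdot|$ denote the largest modulus of an entry. Changing the signs of rows of $X$ commutes with (1). With signs $s_i=\pm1$, it acts by $Z_{ij}\mapsto s_is_jZ_{ij}$ and $E_{jl}\mapsto s_js_lE_{jl}$.

*Step 1) Nearly linear coordinates.* This step is Poincaré's normal form construction [17]. Let $a=\min\rho_{ij}$ and $b=\max\rho_{ij}$. Choose $N$ with $a^N\ge b+1$. There is a unique polynomial map $h(Z,E)$ of degree less than $N$, vanishing at the origin and with linear part $Z$, such that

$$h\circ f=Ah+O(|(Z,E)|^N).$$

It is found degree by degree. The coefficient of each monomial is obtained by dividing by a number $\rho^m(1-2\alpha)^l-\rho_{ij}$, in multi-index notation, and this number is nonzero by (13). By uniqueness, $h$ commutes with the sign changes. In the coordinates $y=h(Z,E)$ and $E$,

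$$|y^+-Ay|\le c_0|(y,E)|^N,\qquad |E^+-(1-2\alpha)E|\le c_0|(y,E)|^2. \tag{14}$$

These bounds also hold for the complex extension of $f$ near the origin.

Let $(y_j,E_j)$ be the orbit of $(A^{-k}y,0)$, and put $t_j=a^{j-k}|y|$. There is $\delta>0$, independent of $k$, such that for $|y|\le\delta$ and $0\le j\le k$,

$$|y_j-A^{j-k}y|\le2^Nc_0t_j^N,\qquad |E_j|\le t_j. \tag{15}$$

This follows by induction on $j$. For small $\delta$, (15) gives $|(y_j,E_j)|\le2t_j$. By (14), the next two quantities are at most $(b+1)2^Nc_0t_j^N\le2^Nc_0t_{j+1}^N$ and $|1-2\alpha|t_j+4c_0t_j^2\le t_{j+1}$.

The holomorphic maps $\Psi_k(y)=f^k(A^{-k}y,0)$ are thus uniformly bounded. By Montel's theorem, a subsequence converges uniformly on $|y|\le\delta/2$ to a map $\Psi$. We restrict $k$ to this subsequence. The map $\Psi$ commutes with the sign changes. By (15), the $Z$-coordinate of $\Psi(y)$ is $y+O(|y|^2)$.

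*Step 2) Successful points.* Let $q=\min(p,n-p)\ge2$. The principal indices outside $\mathcal I$ are $1,\dots,q$, and the nonprincipal indices in $\mathcal I$ are $n-q+1,\dots,n$. Call $\Pi$ a *matching* if it is a signed permutation matrix on these rows and columns and is zero elsewhere.

For small $\tau>0$, the point $\Psi(\tau\Pi)$ is fixed by every sign change that fixes $\Pi$. So its $E$ is diagonal and its $Z$ is supported on the support of $\Pi$, where it is nonzero by Step 1. The columns of the corresponding $X$ have disjoint supports, and $X_1$ is nonsingular.

In each matched column, the iteration can only decrease the modulus of the ratio of the nonprincipal entry to the principal entry. The limit therefore has nonsingular $X_1$. Hence $\Psi(\tau\Pi)$ succeeds.

*Step 3) Failing points.* Take two nonnegative matchings $\Pi$ and $\Pi'$ with different first rows. Let $\Pi''$ be $\Pi'$ with its first row negated, and let $\mathbf 1$ be the matrix of ones. Fix a small $\tau<\delta/4$. The path

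$$\tau\big[(1-t)\Pi+t\Pi'+t(1-t)\mathbf 1\big],\qquad0\le t\le1,$$

joins $\tau\Pi$ to $\tau\Pi'$. Negate along this path the one entry at which the first row of $\Pi'$ is nonzero. This gives a second path, from $\tau\Pi$ to $\tau\Pi''$. Their union $\Gamma$ is a path from $\tau\Pi'$ to $\tau\Pi''$. Its only points with a zero entry are $\tau\Pi$, $\tau\Pi'$ and $\tau\Pi''$.

For each $k$, the points $(A^{-k}y,0)$ with $y\in\Gamma$ define a path of orthonormal starts by (8). Its two ends differ by the sign of the first row. At every iteration, $\det X_1$ therefore takes opposite values at the ends, and so vanishes somewhere on the path. By the second fact above, these starts cannot all succeed. Choose $y^{(k)}\in\Gamma$ such that $(A^{-k}y^{(k)},0)$ fails.

Pass to a subsequence with $y^{(k)}\to y^*$. The points $\Psi_k(y^{(k)})$ fail, and the successful starts form an open set, so $\Psi(y^*)$ fails. By Step 2, $y^*$ has no zero entry.

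*Step 4) The contradiction.* Suppose that $g\not\equiv0$. The orthonormal matrices form a connected analytic manifold, so $g$ vanishes on no open set. Failure is unaffected by an orthogonal right factor $O$. Replacing $g(W)$ by a suitable $g(WO)$, we may assume that $g$ has a nonzero Taylor series $\sum_mg_my^m$ on the slice $E=0$ of (8). We may take $\delta$ so small that this series converges absolutely for $|y|\le\delta$.

Among the indices with $g_m\ne0$, the number $\rho^m$ has a minimum. By (13), it is attained at a single index $m^*$. Dominated convergence gives

$$0=\rho^{km^*}g(A^{-k}y^{(k)})\longrightarrow g_{m^*}(y^*)^{m^*}\ne0,$$

which is impossible. ■

Taking $g=\det X_1$ shows that, under the hypotheses of Theorem 3, the conjecture fails even for orthonormal starts. No finite list of conditions of the form "this nonzero analytic function does not vanish" restores it, since the theorem applies to the product of the functions.

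## VI. Conclusions

For continuous memoryless algorithms of the form (2), locally uniform convergence to two or more principal directions under the rank condition forces a polynomial power method. Error bounds that depend on the start only through its angle, and that hold for all angles below 90°, are therefore unavailable for every other algorithm in the class. The theorem does not cover methods that keep earlier iterates outside $W$ or make discontinuous choices.

For the NIC algorithm with $p\ge2$, the orthonormality predicted by Hua and Chen is confirmed, while the predicted subspace is not. With distinct eigenvalues, the rank condition guarantees the first eigenvector and nothing more. For real data, $2\le p\le n-2$ and almost every spectrum, no analytic function can replace the determinant in that condition. The conjecture does hold for the projected leakage (12).
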